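\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\sube}{\subseteq}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\rbd}{\operatorname{rbd}}
\newcommand{\hdim}{\dim_{\mathrm H}}
\DeclareMathOperator*{\argmin}{argmin}

\title{On the Singular Sets of Proximal Mappings\\ of Nowhere Prox-Regular Functions}
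\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Jasper and Wang recently repaired an example of Rockafellar and Wets, obtaining proximal mappings that are Lipschitz near a point where the function is not prox-regular. We study how small the singular set of $P_\lambda f$ can be when prox-regularity fails everywhere. If $f:\RR^n\to\RR$ is lower semicontinuous, prox-bounded and nowhere prox-regular, then the closure of the set where $P_\lambda f$ is multivalued has positive $(n-1)$-dimensional measure for all small $\lambda$. This dimension is attained. For $n\ge2$ the closure cannot be omitted: we construct Lipschitz, nowhere prox-regular functions for which every $P_\lambda f$ is single-valued off a countable set and real analytic off a closed null set. When $n\ge2$ and the multivalued sets are required to be countable for all $\lambda$, the optimal lower bound for the dimension of their closures rises above $n-1$. It equals the infimum of the dimensions of the residual sets of ball packings of $\RR^n$.
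\end{abstract}

\section{Introduction}
Prox-regularity, introduced by Poliquin and Rockafellar \cite{PR}, is the standard hypothesis under which a nonconvex function has well-behaved proximal mappings; see \cite[Chapter 13]{RW} and \cite{BT}. This paper measures how badly the converse fails. We first recall the objects involved.

\begin{definition} (Moreau envelopes and proximal mappings).
Given a lower semicontinuous (lsc) function $f:\RR^n\to\RR$ and $\lambda>0$, put
\begin{align*}
e_\lambda f(z)&:=\inf_w\Big\{f(w)+\frac1{2\lambda}\|w-z\|^2\Big\},\\
P_\lambda f(z)&:=\argmin_w\Big\{f(w)+\frac1{2\lambda}\|w-z\|^2\Big\}.
\end{align*}
The function $f$ is prox-bounded if $e_\lambda f\not\equiv-\infty$ for some $\lambda>0$, and $\lambda_f$ is the supremum of these $\lambda$.
\end{definition}

\begin{fact}\label{f:RW} \cite[Proposition 13.37]{RW}.
Let $f$ be prox-bounded, and prox-regular at $\bar x$ for $\bar v$. For each small $\lambda>0$ we have $P_\lambda f(\bar x+\lambda\bar v)=\{\bar x\}$, and near $\bar x+\lambda\bar v$ the mapping $P_\lambda f$ is single-valued and Lipschitz and $e_\lambda f$ has a Lipschitz gradient.
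\end{fact}

The cited proposition treats $\bar v=0$, to which the general case reduces by subtracting a linear function. It also contains a resolvent formula, which we do not count among the conclusions of Fact~\ref{f:RW}.

Rockafellar and Wets \cite[page 618]{RW} proposed $|x|(1+\sin(1/x))$ as a function that satisfies these conclusions at $(\bar x,\bar v)=(0,0)$ without being prox-regular there. Jasper and Wang \cite{JW} found that its proximal mappings are multivalued at points arbitrarily close to $0$. Their tool, \cite[Theorem 3.1]{JW}, derives multivaluedness from a separation of the graph. They also proved that $|x|(m+\sin(1/x))$ with $m>1$ is a valid counterexample \cite[Theorem 4.1 and Example 4.2]{JW}.

That function is smooth away from the origin, so it loses prox-regularity at just one point. Suppose that $f$ is \emph{nowhere prox-regular}, meaning that it is prox-regular at no $\bar x$ for any $\bar v\in\partial f(\bar x)$. How much of Fact~\ref{f:RW} can survive? The sets to be measured are
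\[
\Sigma_\lambda:=\{z\in\RR^n\mid P_\lambda f(z)\text{ has more than one element}\},
\qquad Z_\lambda:=\overline{\Sigma_\lambda}.
\]
Every open set on which $P_\lambda f$ is single-valued misses $Z_\lambda$. For real-valued, lsc, prox-bounded, nowhere prox-regular functions on $\RR^n$ we prove the following.
\begin{enumerate}[(1)]
\item For all small $\lambda$, the set $Z_\lambda$ has positive $(n-1)$-dimensional Hausdorff measure (Theorem~\ref{t:lower}).
\item There is a Lipschitz example for which every $P_\lambda f$ is locally constant off a locally finite union of hyperplanes. It satisfies the conclusions of Fact~\ref{f:RW} for every proximal subgradient at every point (Example~\ref{e:grid}).
\item For $n\ge2$ there is a Lipschitz example for which every $\Sigma_\lambda$ is \emph{countable} and every $P_\lambda f$ is real analytic off a closed null set. The graph of $P_\lambda f$ over any connected set is connected, so the separation argument of \cite{JW} detects none of the multivalued points (Example~\ref{e:balls}).
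\item Let $n\ge2$, and let $d_n$ be the infimum of the Hausdorff dimensions of the residual sets of ball packings of $\RR^n$. If $\Sigma_\lambda$ is countable for all $\lambda\in(0,\lambda_f)$, then each of the sets $Z_\lambda$ has dimension at least $d_n$ (Theorem~\ref{t:packing}). No larger constant is possible (Example~\ref{e:balls}).
\end{enumerate}
We do not compute $d_n$. Known results give $n-1<d_n<n$ and $1.03\le d_2<1.306$; see Lemma~\ref{l:dn}. Thus the multivalued sets can be made countable only at the price of making their closures larger.

The closest earlier results concern the existence of multivalued points. If $\Sigma_\lambda$ is empty, then $f+\|\cdot\|^2/(2\lambda)$ is convex; see \cite{Wang} and \cite[Proposition 4.6]{CWP}. Albano, Cannarsa and Sinestrari \cite[Theorem 4.3]{ACS} proved a local counterpart for Hamilton--Jacobi equations. For Lipschitz $f$ it says that some neighborhood of $x$ misses $\Sigma_\lambda$ for all small $\lambda$ exactly when $f$ is weakly convex near $x$. The propagation theorems in \cite{AC}, and those in \cite{Bal,FW} for metric projections, produce continua of singular points under geometric hypotheses at one singular point. By (3), even the total absence of prox-regularity does not produce such continua in $\Sigma_\lambda$.

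Our construction combines two classical ideas. One is the ``Swiss cheese'' obtained by deleting disjoint balls, whose metric projection is multivalued only at their centers; compare \cite{Ban,Bal,FW}. The other is the summation of arches over finer and finer partitions, as in the Takagi--van der Waerden function. Functions of one variable with subdifferentials resembling those in Example~\ref{e:grid} appear in \cite{BGW,GS}.

Section~\ref{s:prelim} gathers the tools we need. Section~\ref{s:lower} proves the two lower bounds, and Section~\ref{s:examples} gives one construction from which both examples follow.

\textbf{Setup and notation:} We use the terminology of \cite{RW}. In particular, $\hat\partial f$ and $\partial f$ are the regular and limiting subdifferentials, and $g^*$ is the conjugate of $g$. The open ball with center $x$ and radius $r$ is $\BB_r(x)$, and $\BB:=\BB_1(0)$. We write $\bd$ for the boundary in $\RR^n$, and $\rbd$ and $\dim$ for the relative boundary and dimension of a convex set. Hausdorff outer measure and dimension are $\HH^s$ and $\hdim$. Finite sets count as countable, and a singleton is identified with its element. From now on, $f:\RR^n\to\RR$ is real-valued, lsc and prox-bounded, and the parameters $\lambda,\mu$ belong to $(0,\lambda_f)$.

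\section{Definitions and preliminary facts}\label{s:prelim}

\begin{definition} (prox-regularity and weak convexity).
The function $f$ is prox-regular at $\bar x$ for $\bar v\in\partial f(\bar x)$ if there are $\varepsilon>0$ and $\rho\ge0$ such that
\[
f(w)\ge f(x)+\langle v,w-x\rangle-\frac\rho2\|w-x\|^2
\]
whenever $w,x\in\BB_\varepsilon(\bar x)$, $v\in\partial f(x)\cap\BB_\varepsilon(\bar v)$ and $f(x)<f(\bar x)+\varepsilon$. It is weakly convex near $\bar x$ if $f+\frac\rho2\|\cdot\|^2$ is convex on a ball about $\bar x$ for some $\rho\ge0$.
\end{definition}

If $f$ is weakly convex near $\bar x$, then $\partial f(\bar x)\ne\varnothing$, and the subgradient inequality for convex functions shows that $f$ is prox-regular at $\bar x$ for every subgradient. So a nowhere prox-regular function is nowhere weakly convex. The lower bounds will use only the latter property.

Put $g_\lambda:=\lambda f+\frac12\|\cdot\|^2$ and $h_\lambda:=g_\lambda^{**}$. Since $g_\lambda$ is real-valued, lsc and grows at least quadratically, $g_\lambda^*$ and $h_\lambda$ are finite convex functions.

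\begin{fact}\label{f:prox} \cite[Theorem 1.25 and Example 5.23]{RW}, \cite[Lemma 3.1(a)]{CWP}.
The mapping $P_\lambda f$ has nonempty compact values and a closed graph, and it is locally bounded. Moreover, $\partial g_\lambda^*(z)=\conv P_\lambda f(z)$ for every $z$.
\end{fact}

In particular, $P_\lambda f=\nabla g_\lambda^*$ is continuous on $\RR^n\setminus Z_\lambda$. We describe its fibers using the level proximal subdifferential; see \cite{WW}.

\begin{definition} (proximal subgradients, fibers and range).
Let $\partial^\lambda f(x)$ be the set of all $v$ such that
\begin{equation}\label{e:level}
f(w)\ge f(x)+\langle v,w-x\rangle-\frac1{2\lambda}\|w-x\|^2\quad\text{for all }w\in\RR^n.
\end{equation}
A vector is a proximal subgradient of $f$ at $x$ if it belongs to $\partial^\lambda f(x)$ for some $\lambda$. We put $F_\lambda(x):=\{z\mid x\in P_\lambda f(z)\}$ and $K_\lambda:=P_\lambda f(\RR^n)$.
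\end{definition}

\begin{lemma}\label{l:basic}
The following hold.
\begin{enumerate}[(i)]
\item $F_\lambda(x)=x+\lambda\partial^\lambda f(x)$, and $\partial^\mu f(x)\sube\partial^\lambda f(x)$ when $\lambda\le\mu$.
\item $z\in\partial h_\lambda(x)$ if and only if $x\in\conv P_\lambda f(z)$.
\item $K_\lambda=\{g_\lambda=h_\lambda\}$ is closed, and $F_\lambda(x)=\partial h_\lambda(x)$ for $x\in K_\lambda$.
\item $f$ is weakly convex near every interior point of $K_\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Expanding the squares gives (i). Part (ii) follows from Fact~\ref{f:prox}, because $\partial h_\lambda$ and $\partial g_\lambda^*$ are inverse to each other. Next, $x\in P_\lambda f(z)$ means $g_\lambda(x)+g_\lambda^*(z)=\langle z,x\rangle$. Since $g_\lambda\ge h_\lambda$, this holds exactly when $g_\lambda(x)=h_\lambda(x)$ and $z\in\partial h_\lambda(x)$. As $\partial h_\lambda(x)$ is never empty and $g_\lambda-h_\lambda$ is lsc, (iii) follows. It implies (iv).
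\end{proof}

We need two facts from geometric measure theory.

\begin{fact}\label{f:alberti} \cite{Alberti}.
Let $h$ be a finite convex function on an open convex subset of $\RR^n$, and let $1\le m<n$. Up to an $\HH^{n-m}$-null set, $\{x\mid\dim\partial h(x)\ge m\}$ is covered by countably many $\mathcal C^2$ submanifolds of dimension $n-m$. For $m=n$ this set is countable. In both cases it has $\sigma$-finite $\HH^{n-m}$ measure.
\end{fact}

\begin{fact}\label{f:eilenberg} \cite[2.10.25]{Federer}.
Let $E\sube\RR^n$, let $p:E\to\RR^k$ be Lipschitz, and let $s,t\ge0$. If $\HH^{s+t}(E)$ is zero (respectively, finite), then $\HH^s(p^{-1}(y))$ is zero (respectively, finite) for $\HH^t$-almost every $y$.
\end{fact}

\begin{definition} (packings).
A packing of a nonempty open set $\Omega\sube\RR^n$ is a family of pairwise disjoint open balls in $\Omega$ whose union is dense in $\Omega$. Its residual set consists of the points of $\Omega$ that lie in none of the balls. For $n\ge2$, let
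\[
d_n:=\inf\{\hdim R\mid R\text{ is the residual set of a packing of }\RR^n\}.
\]
\end{definition}

\begin{lemma}\label{l:small}
Let $n\ge2$, $s>d_n$ and $\delta>0$. Every nonempty open set $\Omega\sube\RR^n$ has a packing with radii less than $\delta$ whose residual set has dimension at most $s$.
\end{lemma}
\begin{proof}
Take a packing $\mathcal Q_0$ of $\RR^n$ with residual dimension at most $s$, and fix $D\in\mathcal Q_0$. Inversion in $\bd D$ maps the other balls to a packing of $D$ with residual dimension at most $s$. The new balls miss the center of $D$, so their radii are at most half that of $D$. Obtain $\mathcal Q_{j+1}$ from $\mathcal Q_j$ by replacing each ball with a similar copy of this packing of $D$.

The set $G$ of points covered by every $\mathcal Q_j$ is dense by Baire's theorem, and $\hdim(\RR^n\setminus G)\le s$. Each point of $G$ lies in a nested sequence of these balls with radii tending to $0$. Among the balls of $\bigcup_j\mathcal Q_j$ that lie in $\Omega$ and have radius less than $\delta$, take the maximal ones. They are disjoint and cover $G\cap\Omega$.
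\end{proof}

\begin{lemma}\label{l:dn}
We have $1.03\le d_2<1.306$, and $n-2+d_2\le d_n<n$ for $n\ge2$.
\end{lemma}
\begin{proof}
Larman \cite{Larman} proved that every disk packing of a square has residual dimension at least $1.03$; see \cite{MN} for extensions. By Lemma~\ref{l:small}, $d_2\ge1.03$. Filling the gaps of the hexagonal arrangement of disks with Apollonian packings gives $d_2<1.306$; see \cite{McMullen}.

If a residual set $R\sube\RR^n$ has dimension less than $n$, it is Lebesgue null. The balls then induce a packing of $\RR^2\times\{y\}$ for almost every $y\in\RR^{n-2}$. These sections of $R$ have dimension at least $d_2$, so $\hdim R\ge n-2+d_2$ by Fact~\ref{f:eilenberg}.

Finally, for $j=0,1,\dots$ choose a maximal family of balls of radius $2^{-j}$ that are disjoint from each other and from those already chosen. Every ball of radius $3\cdot2^{-j}$ contains a ball of radius $2^{-j}$ that misses the residual set. This set is therefore uniformly porous, and so has dimension less than $n$.
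\end{proof}

\section{Analysis of the singular sets of proximal mappings}\label{s:lower}

Our first lemma shows that the range of $P_\lambda f$ must be large if a fiber ends outside $Z_\lambda$. Its proof uses the tilting argument familiar from Straszewicz's theorem on exposed points.

\begin{lemma}\label{l:open}
Let $z_0\notin Z_\lambda$ and $x_0=P_\lambda f(z_0)$. Let $L$ be a $k$-dimensional subspace such that $z_0$ is an extreme point of $F_\lambda(x_0)\cap(z_0+L)$. For every neighborhood $U$ of $z_0$, the orthogonal projection of $P_\lambda f(U)$ onto $L$ has nonempty interior in $L$. In particular, $\HH^k(P_\lambda f(U))>0$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. For $y\in L$ put
\[
\varphi(y):=g_\lambda^*(z_0+y)-g_\lambda^*(z_0)-\langle x_0,y\rangle.
\]
This convex function is nonnegative, and it vanishes exactly when $z_0+y\in\partial h_\lambda(x_0)=F_\lambda(x_0)$. Choose a closed ball $D$ of $L$, centered at $0$, with $z_0+D\sube U\setminus Z_\lambda$. Let $\Gamma$ be its boundary sphere in $L$.

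By extremality, $0$ is outside the convex hull of the compact set $\Gamma\cap\{\varphi=0\}$. Hence some $e\in L$ satisfies $\langle e,y\rangle<0$ on that set. On the compact set $\{y\in\Gamma\mid\langle e,y\rangle\ge0\}$ the function $\varphi$ is bounded away from $0$. Thus $\varphi-t\langle e,\cdot\rangle>0$ on $\Gamma$ for some small $t>0$, and then $\varphi-\langle\xi,\cdot\rangle>0$ on $\Gamma$ for all $\xi\in L$ near $te$.

The function $\varphi-\langle\xi,\cdot\rangle$ vanishes at $0$, so its minimum over $D$ is attained at some $y\notin\Gamma$. There $\xi=\nabla\varphi(y)$, which is the projection of $P_\lambda f(z_0+y)-x_0$ onto $L$.
\end{proof}

\begin{theorem}\label{t:lower}
Let $f:\RR^n\to\RR$ be lsc and prox-bounded. Let $W$ be a nonempty open set such that $f$ is weakly convex near no point of $W$. Then
\[
\HH^{n-1}(Z_\lambda\cap W)>0\quad\text{for all sufficiently small }\lambda>0.
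\]
\end{theorem}
\begin{proof}
The sublevel sets of $f$ are closed and cover $W$. By Baire's theorem we may replace $W$ with a ball on which $f$ is bounded above. Being lsc, $f$ is also bounded below there. We record two estimates, in which $\beta$ is independent of $x,z,\lambda$:
\begin{enumerate}[(E1)]
\item if $z\in W$, $x\in P_\lambda f(z)$ and $\lambda$ is small, then $\|x-z\|\le\beta\sqrt\lambda$;
\item if $\overline{\BB_{\sqrt\lambda}(x)}\sube W$ and $z\in F_\lambda(x)$, then $\|x-z\|\le\beta\sqrt\lambda$.
\end{enumerate}
For (E1), prox-boundedness gives a constant $\gamma$ with $f(x)\ge-\gamma-\gamma\|x-z\|^2$ for all $x\in\RR^n$ and $z\in W$. Combine this with $f(x)+\|x-z\|^2/(2\lambda)\le f(z)$. For (E2), let $v=(z-x)/\lambda\ne0$ and take $w=x+\sqrt\lambda\,v/\|v\|$ in \eqref{e:level}. This gives $\sqrt\lambda\|v\|\le\sup_Wf-\inf_Wf+\frac12$.

Call $(\lambda,z)$ \emph{regular} if $z\notin Z_\lambda$ and $P_\lambda f(z)\in W$. For fixed $\lambda$, such points $z$ form an open set. If no pair is regular, (E1) shows that a fixed smaller ball in $W$ lies in $Z_\lambda$ for all small $\lambda$, and we are done. Otherwise put
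\[
m:=\min\{\dim F_\lambda(P_\lambda f(z))\mid(\lambda,z)\text{ is regular}\},
\]
and let the minimum be attained at $(\mu,z_0)$.

\emph{Step 1: many points have fibers of dimension at least $m$.}
Let $U$ be a compact neighborhood of $z_0$ such that $(\mu,z)$ is regular for all $z\in U$. The set $S:=P_\mu f(U)$ is a compact subset of $W\cap K_\mu$. Apply Lemma~\ref{l:open}, taking for $L$ the orthogonal complement of the subspace parallel to $F_\mu(P_\mu f(z_0))$. It gives
\[
\HH^{n-m}(S)>0.
\]
If $m=0$, it gives an interior point of $S$, which Lemma~\ref{l:basic}(iv) excludes. So $m\ge1$. By the definition of $m$ and Lemma~\ref{l:basic}(i),
\begin{equation}\label{e:dim}
\dim F_\lambda(x)\ge m\quad\text{for }x\in S\text{ and }\lambda\le\mu.
\end{equation}
By (E2), all these fibers lie in $W$ once $\lambda$ is small.

\emph{Step 2: if $x\in W\cap K_\lambda$ and $\dim F_\lambda(x)=m$, then $\rbd F_\lambda(x)\sube Z_\lambda$.}
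Suppose $z\in\rbd F_\lambda(x)\setminus Z_\lambda$. Then $(\lambda,z')$ is regular for all $z'$ in a neighborhood $U'$ of $z$. Let $N$ be the subspace parallel to $F_\lambda(x)$, and choose $e\in N\setminus\{0\}$ with $\langle e,\cdot-z\rangle\le0$ on $F_\lambda(x)$. For $L:=N^\perp+\RR e$, the set $F_\lambda(x)\cap(z+L)$ lies in a ray with endpoint $z$. Lemma~\ref{l:open} yields $\HH^{n-m+1}(P_\lambda f(U'))>0$. On the other hand, $\dim\partial h_\lambda\ge m$ on $P_\lambda f(U')$, so this set has $\sigma$-finite $\HH^{n-m}$ measure by Fact~\ref{f:alberti}. This is a contradiction.

If $m=n$, then Steps 1 and 2 show that $Z_\lambda\cap W$ contains the boundary of a convex body for all small $\lambda$, which proves the theorem. Assume from now on that $1\le m<n$.

\emph{Step 3: many fibers have dimension exactly $m$ for all $\lambda\le\mu$.}
By Step 1 and Fact~\ref{f:alberti}, there is an $(n-m)$-dimensional $\mathcal C^2$ manifold $M$ with $\HH^{n-m}(S\cap M)>0$. We may take $M$ to be the graph, over a ball, of a mapping with bounded second derivatives. Write $N_x$ for its normal space at $x$. Taylor's formula gives $\kappa\ge0$ such that
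\begin{equation}\label{e:curv}
|\langle\nu,x'-x\rangle|\le\kappa\|\nu\|\,\|x'-x\|^2\quad\text{for }x,x'\in M,\ \nu\in N_x.
\end{equation}
On $S$, the function $f$ agrees with the locally Lipschitz function $\psi:=(h_\mu-\frac12\|\cdot\|^2)/\mu$. Let $S_0$ consist of the points of $S\cap M$ that are density points of $S\cap M$ in $M$ and at which $\psi|_M$ is differentiable. The theorems of Lebesgue and Rademacher give $\HH^{n-m}(S_0)>0$.

Let $x\in S_0$, $\lambda\le\mu$ and $v\in\partial^\lambda f(x)$. Every unit tangent vector $\tau$ of $M$ at $x$ is a limit of vectors $(x_j-x)/\|x_j-x\|$ with $x_j\in S\cap M$ and $x_j\to x$. By \eqref{e:level}, $\langle v,\tau\rangle$ is at most the derivative of $\psi|_M$ at $x$ in the direction $\tau$. Using $-\tau$ as well gives equality. So any two elements of $\partial^\lambda f(x)$ differ by a vector of $N_x$.

Fix $v(x)\in\partial^\mu f(x)$ for each $x\in S_0$. These vectors are bounded, since $\partial h_\mu$ is bounded on $S$. We have shown that
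\[
F_\lambda(x)\sube x+\lambda v(x)+N_x .
\]
Together with \eqref{e:dim}, this gives $\dim F_\lambda(x)=m$. By Step 2, for small $\lambda$,
\[
E_\lambda:=\bigcup_{x\in S_0}\rbd F_\lambda(x)\sube Z_\lambda\cap W.
\]

\emph{Step 4: these fibers stay apart.}
Let $x,x'\in S_0$, and let $z=x+\lambda v(x)+\nu\in F_\lambda(x)$ and $z'=x'+\lambda v(x')+\nu'\in F_\lambda(x')$. By (E2), $\|\nu\|$ and $\|\nu'\|$ are $O(\sqrt\lambda)$, uniformly in all these choices. Adding two instances of \eqref{e:level} gives $\langle v(x)-v(x'),x-x'\rangle\ge-\|x-x'\|^2/\mu$. With \eqref{e:curv} we obtain, for all small $\lambda$,
\[
\langle z-z',x-x'\rangle\ge\Big(1-\frac\lambda\mu-\kappa\|\nu\|-\kappa\|\nu'\|\Big)\|x-x'\|^2\ge\frac12\|x-x'\|^2 .
\]
Hence $z\mapsto x$ is a well-defined $2$-Lipschitz mapping of $E_\lambda$ onto $S_0$. Each of its fibers is the relative boundary of a compact convex set of dimension $m\ge1$, and so has positive $\HH^{m-1}$ measure. Since $\HH^{n-m}(S_0)>0$, Fact~\ref{f:eilenberg} gives $\HH^{n-1}(E_\lambda)>0$.
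\end{proof}

In contrapositive form, the theorem is a partial converse of Fact~\ref{f:RW}.

\begin{corollary}\label{c:converse}
Let $f:\RR^n\to\RR$ be lsc and prox-bounded. Suppose that, for a sequence $\lambda_j\downarrow0$, each $P_{\lambda_j}f$ is single-valued outside a closed $\HH^{n-1}$-null set. Then $f$ is weakly convex near, and hence prox-regular at, every point of a dense open set.
\end{corollary}
\begin{proof}
The points near which $f$ is weakly convex form an open set. By Theorem~\ref{t:lower}, its complement has no interior.
\end{proof}

We turn to functions whose multivalued sets are countable. The next two lemmas explain why round balls appear. The first is a version of the propagation principle in \cite{AC,FW}, and we include its short proof.

\begin{lemma}\label{l:boundary}
If $\Sigma_\mu$ is countable, then $\bd\conv P_\mu f(z)\sube P_\mu f(z)$ for every $z$.
\end{lemma}
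\begin{proof}
Let $x$ be a boundary point of $Q:=\conv P_\mu f(z)=\partial g_\mu^*(z)$, with outer normal $\nu\ne0$. For $t\ge0$ put
\[
z(t):=(I+\partial g_\mu^*)^{-1}(z+x+t\nu),\qquad x(t):=z+x+t\nu-z(t).
\]
These paths are continuous, they start at $z$ and $x$, and $x(t)\in\partial g_\mu^*(z(t))$. For $t>0$ we have $z(t)\ne z$, because $x+t\nu\notin Q$. So $z([0,\delta])$ is uncountable for every $\delta>0$, and there are $t_j\to0$ with $z(t_j)\notin\Sigma_\mu$. Then $x(t_j)\in P_\mu f(z(t_j))$. The graph is closed, so $x\in P_\mu f(z)$.
\end{proof}

\begin{lemma}\label{l:sphere}
For all but countably many $\mu$, every value of $P_\mu f$ is contained in a sphere or in a hyperplane.
\end{lemma}
\begin{proof}
Put $\Lambda(x):=(x,\frac12\|x\|^2)\in\RR^{n+1}$ and $\xi(\mu,z):=(z/\mu,-1/\mu)$. Then $P_\mu f(z)$ is the set of minimizers of $f-\langle\xi(\mu,z),\Lambda(\cdot)\rangle$. Consequently,
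\[
\langle\xi(\mu,z)-\xi(\mu',z'),\Lambda(x)-\Lambda(x')\rangle\ge0
\quad\text{for }x\in P_\mu f(z),\ x'\in P_{\mu'}f(z').
\]
If $\mu\ne\mu'$, the convex hulls of $\Lambda(P_\mu f(z))$ and $\Lambda(P_{\mu'}f(z'))$ therefore have disjoint interiors. If $P_\mu f(z)$ lies in no sphere and no hyperplane, then its image under $\Lambda$ lies in no hyperplane of $\RR^{n+1}$, so the convex hull of that image has nonempty interior. This can happen for only countably many $\mu$.
\end{proof}

\begin{theorem}\label{t:packing}
Let $n\ge2$, and let $f:\RR^n\to\RR$ be lsc, prox-bounded and nowhere weakly convex. Let $\lambda\in(0,\lambda_f)$, and suppose that $\Sigma_\mu$ is countable for uncountably many $\mu\in(\lambda,\lambda_f)$. Then $\hdim Z_\lambda\ge d_n$.
\end{theorem}
\begin{proof}
Fix $\mu>\lambda$ such that $\Sigma_\mu$ is countable and the conclusion of Lemma~\ref{l:sphere} holds. By Lemma~\ref{l:basic}, $K_\mu$ and $K_\lambda$ are closed and nowhere dense.

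\emph{Step 1: $K_\mu$ is the residual set of a packing of $\RR^n$.}
Let $y\notin K_\mu$ and $z\in\partial h_\mu(y)$. Then $y$ belongs to $Q:=\conv P_\mu f(z)$ but not to $P_\mu f(z)$. By Lemma~\ref{l:boundary}, $y$ is interior to $Q$. So $P_\mu f(z)$ lies in no hyperplane, and it must lie on the boundary of an open ball $D$. Now $\bd Q\sube P_\mu f(z)\sube\bd D$. The connected set $D$ meets $Q$ and misses $\bd Q$, so $Q=\overline D$ and $P_\mu f(z)=\bd D$.

Since $z$ is a subgradient of $h_\mu$ at every point of $D$, the function $h_\mu$ is affine on $D$ with gradient $z_D:=z$. By Lemma~\ref{l:basic}(iii), $D$ misses $K_\mu$. As $\bd D\sube K_\mu$, the ball $D$ is a component of $\RR^n\setminus K_\mu$. These components form the required packing, and $\hdim K_\mu\ge d_n$.

\emph{Step 2: with $\theta:=\lambda/\mu$, the set $\Sigma_\lambda$ meets $\theta z_D+(1-\theta)\overline D$ for each ball $D$ of this packing.}
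For $x\in\bd D$ we have $(z_D-x)/\mu\in\partial^\mu f(x)\sube\partial^\lambda f(x)$. Hence $\theta z_D+(1-\theta)x\in\partial h_\lambda(x)$. Choose $y\in D\setminus K_\lambda$ and $z'\in\partial h_\lambda(y)$. Then $z'\in\Sigma_\lambda$ by Lemma~\ref{l:basic}(ii). Write $z'=\theta z_D+(1-\theta)w$. Monotonicity of $\partial h_\lambda$ gives
\[
\langle w-x,y-x\rangle\ge0\quad\text{for all }x\in\bd D.
\]
If $w\notin\overline D$, this fails at the point where the segment from $y$ to $w$ crosses $\bd D$. So $w\in\overline D$.

\emph{Step 3: $K_\mu$ is a Lipschitz image of a subset of $Z_\lambda$.}
Let $x\in K_\mu$. At most two balls of the packing have $x$ on their boundaries, and two such balls are tangent. Since $n\ge2$, their closures do not cover a neighborhood of $x$. By density, every neighborhood of $x$ therefore meets infinitely many balls. Only finitely many disjoint balls with radii above a given positive number can meet a bounded set. So there are balls $D_j$ of the packing whose centers tend to $x$ and whose radii tend to $0$.

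The mapping $\partial h_\mu$ is locally bounded and has a closed graph. Passing to a subsequence, we get $z_{D_j}\to z(x)\in\partial h_\mu(x)$. By Step 2,
\[
\zeta(x):=\theta z(x)+(1-\theta)x\in Z_\lambda.
\]
Monotonicity of $\partial h_\mu$ gives $\|\zeta(x)-\zeta(x')\|\ge(1-\theta)\|x-x'\|$ for $x,x'\in K_\mu$. Thus $\zeta$ has a Lipschitz inverse, and $\hdim Z_\lambda\ge\hdim K_\mu\ge d_n$.
\end{proof}

In the plane, connectedness of the values is already enough for this bound.

\begin{corollary}
Let $f:\RR^2\to\RR$ be lsc, prox-bounded and nowhere weakly convex. If $P_\mu f$ has connected values for all $\mu\in(0,\lambda_f)$, then $\hdim Z_\lambda\ge d_2$ for all $\lambda\in(0,\lambda_f)$.
\end{corollary}
\begin{proof}
Use the notation of Lemma~\ref{l:sphere}. The convex function $\Psi(\xi):=\sup_x\{\langle\xi,\Lambda(x)\rangle-f(x)\}$ is finite on the open half-space of $\RR^3$ formed by the points $\xi(\mu,z)$, and $\Lambda(P_\mu f(z))\sube\partial\Psi(\xi(\mu,z))$. If $z\in\Sigma_\mu$, the connected set $P_\mu f(z)$ has at least three points. Their images under $\Lambda$ are not collinear, so $\dim\partial\Psi(\xi(\mu,z))\ge2$. By Fact~\ref{f:alberti}, all such points $\xi(\mu,z)$ form a set of $\sigma$-finite $\HH^1$ measure. Apply Fact~\ref{f:eilenberg} to the last coordinate. It shows that $\Sigma_\mu$ is countable for almost every $\mu$, so Theorem~\ref{t:packing} applies.
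\end{proof}

\section{Countable singular sets do not imply prox-regularity anywhere}\label{s:examples}

We shall rule out prox-regularity by the following criterion.

\begin{lemma}\label{l:nowhere}
Let $f:\RR^n\to\RR$ be Lipschitz, and suppose that every $K_\lambda$ is nowhere dense. Suppose also that $\partial f(O)$ is dense in $\partial f(\RR^n)$ for every nonempty open set $O$. Then $f$ is nowhere prox-regular.
\end{lemma}
\begin{proof}
Let $\ell>0$ be a Lipschitz constant. Suppose $f$ is prox-regular at $\bar x$ for $\bar v$, with constants $\varepsilon$ and $\rho$. Choose $r\in(0,\varepsilon/2)$ with $\ell r<\varepsilon$, and define $\lambda$ by $1/\lambda=\rho+8\ell/\varepsilon$. The open set $\BB_r(\bar x)\setminus K_\lambda$ is nonempty, so it contains a point $x$ with a subgradient $v\in\BB_\varepsilon(\bar v)$. Prox-regularity gives the inequality in \eqref{e:level} for $\|w-x\|<\varepsilon/2$. For the remaining $w$ it follows from
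\[
f(w)-f(x)-\langle v,w-x\rangle\ge-2\ell\|w-x\|\ge-\frac{4\ell}\varepsilon\|w-x\|^2.
\]
Hence $x\in K_\lambda$, a contradiction.
\end{proof}

We now build a tree of sets $B$. Each carries a quadratic function $q_B$ with Hessian $-A_BI$ such that
\[
M_B:=\sup_B\|\nabla q_B\|<1.
\]
The root, of generation $0$, is $B=\RR^n$, with $q_B=0$ and $A_B=0$. Suppose $B$ has generation $k$. Choose any packing of $B$ by balls different from $B$, whose residual set $R_B$ is Lebesgue null and whose radii are at most
\begin{equation}\label{e:delta}
\delta_B:=\frac{1-M_B}{2^{k+2}(1+A_B)}.
\end{equation}
These balls are the children of $B$. For a child $C=\BB_{r_C}(c_C)$, write $C^-:=B$ and put
\begin{gather*}
s_C:=\tfrac12\Big(1-\sup_C\|\nabla q_B\|\Big),\qquad \alpha_C:=\frac{s_C}{r_C},\qquad A_C:=A_B+\alpha_C,\\
b_C(x):=\tfrac12\big(r_C^2-\|x-c_C\|^2\big),\qquad q_C:=q_B+\alpha_Cb_C .
\end{gather*}
Then $M_C\le1-s_C<1$, so the construction continues. By \eqref{e:delta} we have $\alpha_C\ge1$. Hence
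\begin{equation}\label{e:gen}
A_C\ge k\quad\text{for every ball $C$ of generation }k.
\end{equation}
Any two balls of the tree are nested or disjoint, and each generation covers almost all of $\RR^n$. With $b_C^+:=\max\{b_C,0\}$, define
\begin{equation}\label{e:f}
f:=\sum_C\alpha_Cb_C^+,
\end{equation}
where $C$ runs through all balls of the tree. Generation $k$ contributes at most $2^{-k}$, so $0\le f\le1$ and $\lambda_f=+\infty$.

For $a>0$ let
\[
\PP_a:=\{C\mid A_{C^-}<a\le A_C\},\qquad J_a:=\RR^n\setminus\bigcup\{C\mid A_C>a\}.
\]
The balls of $\PP_a$ are disjoint, and by \eqref{e:gen} their generations are less than $a+1$. Every ball $C$ with $A_C\ge a$ lies in one of them. So $\PP_a$ is a packing of $\RR^n$ whose residual set is contained in $J_a$. The set $J_a$ is closed and, again by \eqref{e:gen}, nowhere dense.

\begin{theorem}\label{t:construction}
Let $n\ge1$, and let $f$ be given by \eqref{e:f}. For $\lambda>0$ put $a:=1/\lambda$ and $z_C:=c_C+\lambda\nabla q_{C^-}(c_C)$. Then the following hold.
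\begin{enumerate}[(a)]
\item\label{i:lip} $f$ is $1$-Lipschitz, and $\partial f(x)=\overline\BB$ for every $x$.
\item\label{i:sing} $\Sigma_\lambda=\{z_C\mid C\in\PP_a\}$, and $K_\lambda\sube J_a$. For $C\in\PP_a$, the value $P_\lambda f(z_C)$ is $\bd C$ if $A_C>a$, and it is $\overline C$ with the children of $C$ removed if $A_C=a$.
\item\label{i:not} $f$ is nowhere prox-regular.
\item\label{i:shell} For each ball $C$ with $A_{C^-}<a$, we have
\[
P_\lambda f(z)=c_C+r_C\frac{z-z_C}{\|z-z_C\|}
\]
on the open shell
\[
\Omega_C:=\big\{z\mid\max\{1-\lambda A_C,0\}\,r_C<\|z-z_C\|<(1-\lambda A_{C^-})\,r_C\big\}.
\]
The complement of the union of these shells is covered by countably many points, spheres and similar copies of the sets $R_B$.
\end{enumerate}
\end{theorem}

\begin{proof}
A point of $\bd C$ lies in the closure of every ancestor of $C$, and it lies in no ball of the tree other than such an ancestor. Since $b^+\ge b$, it follows that
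\begin{equation}\label{e:touch}
f\ge\max\{q_{C^-},q_C\}\ \text{ on }\RR^n,\qquad f=q_{C^-}=q_C\ \text{ on }\bd C.
\end{equation}

\ref{i:lip}: Restrict the sum \eqref{e:f} to a finite family of balls that contains the ancestor balls of each of its members. The resulting function is Lipschitz. Near each point $x$ outside finitely many spheres, it equals $q_B$ for some $B\ni x$. So it is $1$-Lipschitz, and hence so is $f$. In particular, $\partial f(x)\sube\overline\BB$.

For the reverse inclusion it suffices to show that $\hat\partial f(O)$ is dense in $\overline\BB$ for every nonempty open set $O$. For each large $k$, the set $O$ contains the closure of a ball $B_0$ of generation $k$. Let $V$ be the closure of the union of the sets $\nabla q_B(B)$, where $B\sube B_0$ belongs to the tree. The vectors
\begin{equation}\label{e:w}
w=\nabla q_B(x),\quad\text{with }B\sube B_0\text{ and $x$ in a child $C$ of }B,
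\end{equation}
are dense in $V$. Consider such a vector. By \eqref{e:delta}, the oscillation of $\nabla q_B$ on $\overline C$ is at most
\begin{equation}\label{e:osc}
2A_Br_C\le2^{-k-1}(1-M_B)\le2^{-k-1}(1-\|w\|).
\end{equation}
Therefore $s_C\ge(1-\|w\|)/4$. The set $\nabla q_C(C)$ is the open ball with center $\nabla q_B(c_C)$ and radius $A_Br_C+s_C$, so it contains $\BB_{s_C}(w)$. Passing to limits, we see that $\BB_{(1-\|w\|)/4}(w)\sube V$ for every $w\in V\cap\BB$. Thus $V\cap\BB$ is nonempty, open and closed in $\BB$, and so $V=\overline\BB$.

For $w$ as in \eqref{e:w} and $x'\in\bd C\sube O$, \eqref{e:touch} gives $\nabla q_B(x')\in\hat\partial f(x')$. By \eqref{e:osc}, this vector is within $2^{-k}$ of $w$. Letting $k\to\infty$ proves \ref{i:lip}.

\ref{i:sing}: For $t>0$ put
\[
\varphi_t:=\tfrac12\|\cdot\|^2+\sum_{C\in\PP_t}b_C^+ .
\]
The balls of $\PP_t$ are disjoint, so $\varphi_t$ is the supremum of $\frac12\|\cdot\|^2$ and the affine functions $\frac12\|\cdot\|^2+b_C$, $C\in\PP_t$. Hence it is convex, and so is
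\begin{equation}\label{e:Phi}
\Phi_a:=\int_0^a\varphi_t\,dt=\frac a2\|\cdot\|^2+\sum_C\big(\min\{A_C,a\}-\min\{A_{C^-},a\}\big)b_C^+ .
\end{equation}
The coefficient of $b_C^+$ is at most $\alpha_C$, with equality exactly when $A_C\le a$. Therefore
\begin{equation}\label{e:contact}
\Phi_a\le f+\frac a2\|\cdot\|^2,\quad\text{with equality exactly on }J_a.
\end{equation}
On a ball $C\in\PP_a$ we have $\Phi_a=\frac a2\|\cdot\|^2+q_{C^-}+(a-A_{C^-})b_C$. This function is affine, with gradient $az_C$.

Conversely, suppose $\Phi_a$ is affine on a nondegenerate segment. We claim that the open segment lies in one ball of $\PP_a$. Integrating the midpoint inequality shows that $\varphi_t$ is affine on the segment for almost every $t<a$, and so for a sequence $t_j\uparrow a$. Since $\varphi_{t_j}$ majorizes the strictly convex function $\frac12\|\cdot\|^2$, the two cannot agree at a point of the open segment. The open segment is therefore covered by $\PP_{t_j}$, and being connected, it lies in one ball of $\PP_{t_j}$. Only finitely many balls of generation less than $a+1$ contain its midpoint, so the same ball $C$ occurs for infinitely many $j$. From $A_{C^-}<t_j\le A_C$ we get $C\in\PP_a$, as claimed.

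Let $Q(z)$ be the set of minimizers of $\Phi_a-a\langle z,\cdot\rangle$. It is nonempty, compact and convex. It meets a ball $C\in\PP_a$ exactly when $z=z_C$. In that case it contains $\overline C$, and by the claim it equals $\overline C$. For every other $z$, the claim shows that $Q(z)$ is a single point of the residual set of $\PP_a$. In both cases $Q(z)$ meets $J_a$, so \eqref{e:contact} gives
\begin{equation}\label{e:PQ}
P_\lambda f(z)=Q(z)\cap J_a .
\end{equation}
All assertions of \ref{i:sing} follow.

\ref{i:not}: Apply Lemma~\ref{l:nowhere}, using \ref{i:lip} and $K_\lambda\sube J_a$.

\ref{i:shell}: Let $B=C^-$ and $z\in\Omega_C$. Write $z=z_C+t(x-c_C)$ with $x\in\bd C$ and $t>0$. The bounds that define $\Omega_C$ show that $\sigma:=a-A_B-at$ lies in $(0,\alpha_C)$. So $q:=q_B+\sigma b_C$ is a convex combination of $q_B$ and $q_C$. By \eqref{e:touch}, $q\le f$ with equality at $x$. The quadratic function $q+\frac a2\|\cdot-z\|^2$ has the positive definite Hessian $atI$, and its gradient at $x$ is
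\[
\nabla q_B(c_C)-(A_B+\sigma)(x-c_C)+a(x-z)=(a-at-A_B-\sigma)(x-c_C)=0 .
\]
Hence $x$ is the unique minimizer of $f+\frac a2\|\cdot-z\|^2$, which is the stated formula.

If $A_B<a$, then $T_B:=I+\lambda\nabla q_B$ is a similarity with ratio $1-\lambda A_B$. The set $T_B(B)$ is the union of $T_B(R_B)$ and the balls $T_B(C)$, where $C$ runs through the children of $B$. Since $T_B(c_C)=z_C$ and $\nabla q_C(c_C)=\nabla q_B(c_C)$,
\[
T_B(C)=\begin{cases}
\Omega_C\cup\{z_C\},& A_C\ge a,\\
\Omega_C\cup T_C(\bd C)\cup T_C(C),& A_C<a.
\end{cases}
\]
Start at the root, where $T_B=I$, and iterate this decomposition. By \eqref{e:gen} it ends after finitely many generations, which proves the last assertion.
\end{proof}

The first example shows that the dimension $n-1$ in Theorem~\ref{t:lower} is optimal.

\begin{example}\label{e:grid}
For every $n\ge1$ there is a bounded, Lipschitz, nowhere prox-regular function $f:\RR^n\to\RR$ with the following properties.
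\begin{enumerate}[(a)]
\item For every $\lambda>0$, the set $\Sigma_\lambda=Z_\lambda$ is a locally finite union of hyperplanes, and $P_\lambda f$ is locally constant on its complement.
\item If $v$ is a proximal subgradient of $f$ at $x$, then for every small $\lambda>0$ we have $P_\lambda f\equiv\{x\}$ near $x+\lambda v$.
\end{enumerate}
\end{example}
\begin{proof}
First let $n=1$. In the construction, cut $\RR$ into intervals of equal length, and cut each interval of the tree into finitely many subintervals. Call the resulting function $f_1$. Each generation is locally finite, and hence so are $\PP_a$ and $J_a$. Since $|z_C-c_C|\le\lambda$, the set $\Sigma_\lambda$ is locally finite too. Off this set, $P_\lambda f_1$ is continuous with values in $J_a$, so it is locally constant.

Let $v\in\partial^\mu f_1(x)$ and $\lambda<\mu$, and put $a_0:=1/\mu<a:=1/\lambda$. By \eqref{e:PQ}, $x\in J_{a_0}$ and $a_0x+v\in\partial\Phi_{a_0}(x)$. For $t\in(a_0,a]$, the point $x$ lies in no interval of $\PP_t$, so it is the common endpoint of two of them. The one-sided derivatives of $\varphi_t$ at $x$ are the centers of these two intervals. Only finitely many intervals occur as $t$ varies, so there is $\eta>0$ with $[x-\eta,x+\eta]\sube\partial\varphi_t(x)$ for all these $t$. By \eqref{e:Phi},
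\[
ax+v+(a-a_0)[-\eta,\eta]\sube\partial\Phi_a(x).
\]
For $z$ near $x+\lambda v$, the point $az$ is thus interior to $\partial\Phi_a(x)$. Hence $Q(z)=\{x\}$, and \eqref{e:PQ} proves (b) for $f_1$.

For general $n$ put $f(x):=\sum_{i=1}^nf_1(x_i)$. Both $P_\lambda f$ and $\partial^\lambda f$ are products of the corresponding mappings for $f_1$, so (a) and (b) carry over, and $K_\lambda$ is locally finite. Regular subgradients of $f$ are also formed coordinatewise, so $\partial f\equiv[-1,1]^n$ by Theorem~\ref{t:construction}\ref{i:lip}. Lemma~\ref{l:nowhere} shows that $f$ is nowhere prox-regular.
\end{proof}

Property (b) is the behavior that \cite[Theorem 4.1]{JW} provides at the pair $(0,0)$. It makes $e_\lambda f$ quadratic near $x+\lambda v$, so all conclusions of Fact~\ref{f:RW} hold. They cannot hold at any further pair, because $x\in P_\lambda f(x+\lambda v)$ forces $v$ to be a proximal subgradient.

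The second example shows that the word ``closed'' cannot be dropped from Corollary~\ref{c:converse} when $n\ge2$, and that the constant in Theorem~\ref{t:packing} is optimal.

\begin{example}\label{e:balls}
Let $n\ge2$ and $d_n<s<n$. There is a bounded, $1$-Lipschitz, nowhere prox-regular function $f:\RR^n\to\RR$ such that, for every $\lambda>0$,
\begin{enumerate}[(a)]
\item $P_\lambda f$ is single-valued outside a countable set;
\item $P_\lambda f$ is single-valued and real analytic, hence locally Lipschitz, outside a closed set of Hausdorff dimension at most $s$; in particular, $\hdim Z_\lambda\le s$;
\item the graph of $P_\lambda f$ over every connected subset of $\RR^n$ is connected.
\end{enumerate}
\end{example}
\begin{proof}
Use Lemma~\ref{l:small} to choose all packings in the construction with $\hdim R_B\le s$. These residual sets are null because $s<n$. Since $s>n-1$, Theorem~\ref{t:construction} gives everything except (c).

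We first check that the values are connected. Points and spheres are connected, so it remains to consider the set $Y$ obtained from $\overline C$ by removing the children of $C$. Suppose $Y$ is the disjoint union of two nonempty compact sets. The boundary of each child lies in one of the two; add the child to that set. The enlarged sets are closed, because the radii of the children tend to $0$. They partition $\overline C$, which is impossible.

Now suppose the graph over a connected set $X$ splits into two disjoint, nonempty, relatively closed parts. For each $z\in X$, the connected set $\{z\}\times P_\lambda f(z)$ lies in one part. So the projections of the two parts partition $X$. They are closed in $X$ by Fact~\ref{f:prox}, a contradiction.
\end{proof}

Thus, for real-valued, lsc, prox-bounded, nowhere prox-regular functions on $\RR^n$, the best lower bound for $\hdim Z_\lambda$ at small $\lambda$ is $n-1$. If $n\ge2$ and all the sets $\Sigma_\lambda$ are countable, the best lower bound is $d_n$.

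\end{document}
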